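# Eliciting finitely additive probabilities, and sets of them, with finitely additive lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct, on an arbitrary algebra of events, a bounded randomized scoring rule that is strictly proper for all finitely additive probabilities. A finitely additive lottery selects an ordinary proper scoring rule on a finite partition. Expected scores are real numbers, computed first over states and then over the lottery. For every nonempty set of finitely additive probabilities, E-admissibility under this rule recovers the set, and Maximality recovers its convex hull closed in total variation. We also determine when simpler lotteries suffice. No countably additive lottery over uniformly bounded proper rules, with measurable expected scores, is strictly proper on the algebra of intervals or on an infinite σ-algebra. Partitions of bounded size suffice exactly when every probability on the algebra is separable, and then Brier score for one random event is enough.

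**Keywords.** elicitation, proper scoring rules, finite additivity, agglutinated masses, sets of probabilities, Maharam type

## 1. Introduction

De Finetti [2] asks two things of a personal probability. It must be coherent, which requires finite additivity and nothing more. And it must have an operational meaning, which he supplies through forecasting under Brier score. For finitely many events the two demands fit together, since a single decision problem has the forecaster's probability as its unique solution. This paper asks whether there is such a decision problem for an arbitrary algebra of events.

Schervish, Seidenfeld, Gong, Kadane and Stern [16] elicit countably additive distributions, and sets of them, by summing scores for countably many events. In their section 3.2 they identify two obstacles under mere finite additivity. A distribution function does not locate agglutinated masses, and it does not fix the probability of an infinite union of intervals. They propose a second round of forecasting for the first obstacle and leave the second unresolved.

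**Example 1.1** (Countably many events are too few)**.** Let $x$ be a real number, and let $P$ be a 0–1 valued probability on the Borel sets with $P((x-\epsilon,x))=1$ for every $\epsilon>0$. It has the same distribution function as the point mass at $x$. Many different probabilities $P$ fit this description. They agree on all intervals, so further questions about intervals cannot tell them apart.

**Example 1.2** (Finer questions can destroy the incentive)**.** One might instead apply Brier score to a very fine finite partition $\pi$. A forecaster who holds $P$ and announces $Q$ then has excess expected loss
$$\sum_{C\in\pi}(P(C)-Q(C))^2\le 2\max_{C\in\pi}|P(C)-Q(C)|.$$
For continuous distributions this tends to $0$ as the partition is refined.

We show that a different rule on finite partitions keeps the stakes bounded while the incentive converges to a positive number. Choosing that rule by a finitely additive lottery gives the following results.

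1. On every algebra there is a strictly proper randomized rule for all finitely additive probabilities, with losses in $[0,5/4]$ (Theorem 2.1). It removes both obstacles in one round.
2. Under this rule, E-admissibility elicits any nonempty set of finitely additive probabilities, and Maximality elicits its convex hull closed in total variation (Theorem 3.1).
3. On the algebra of intervals and on every infinite σ-algebra, no countably additive lottery over uniformly bounded proper rules with measurable expected scores is strictly proper (Theorem 4.1).
4. Lotteries over partitions of bounded size suffice if and only if every probability on the algebra is separable (Theorem 4.3). This holds for semialgebraic events and fails for every infinite σ-algebra.

The lottery is obtained from the axiom of choice. Also, iterated finitely additive integrals depend on their order, and we integrate over states first. Section 2.3 explains why this matters. When singletons are events, it gives a variant under which honesty is optimal in both orders.

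The closest earlier work is by Pruss [15]. He proves that strictly proper rules do not exist in several infinite, finitely additive settings, and he restores existence by allowing scores whose values are nets. A comparison of nets does not require the advantage of honesty to stay away from zero while the stakes stay bounded. A forecaster with real-valued expected utility needs that property, and Theorem 2.1 supplies it. Schervish et al. [17] and Kelley [12] study dominance for infinitely many forecasts. Finitely additive mixed strategies are developed in [18]. Singh et al. [19] randomize a scoring rule for a different purpose, the scoring of set-valued reports.

## 2. Eliciting a finitely additive probability using a lottery over scoring rules

**2.1. Lottery rules.** Let $\mathcal B$ be an algebra of subsets of a nonempty set $\Omega$, and let $\Delta$ be the set of finitely additive probabilities on $\mathcal B$. A *gamble* is a uniform limit of $\mathcal B$-simple functions.

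We use two topologies on $\Delta$. Under *eventwise* convergence, $\Delta$ is compact and $P\mapsto \mathbf E_P f$ is continuous for each gamble $f$. Under the *total variation* distance $\|P-Q\|=2\sup_{A\in\mathcal B}|P(A)-Q(A)|$, it is complete.

A *scoring rule* $s$ assigns to each forecast $Q\in\Delta$ a gamble $s(Q)$, understood as a loss. It is *proper* if $\mathbf E_P s(P)\le \mathbf E_P s(Q)$ for all $P,Q\in\Delta$. It is a *partition rule*, for a finite partition $\pi\subseteq\mathcal B$, if $s(Q)$ is constant on each cell and depends only on the numbers $Q(C)$, $C\in\pi$.

**Definition 2.1.** A *lottery rule* consists of a set $T$ of tickets, a finitely additive probability $\sigma$ on all subsets of $T$, and proper scoring rules $s_t$, $t\in T$, with values in a common interval $[0,M]$. It is a *partition lottery* if each $s_t$ is a partition rule. Its expected loss, optimal expected loss and regret are
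$$L(P,Q)=\int \mathbf E_P s_t(Q)\,d\sigma(t),\qquad V(P)=L(P,P),\qquad D(P,Q)=L(P,Q)-V(P).\tag{2.1}$$
It is *strictly proper* if $D(P,Q)>0$ whenever $P\ne Q$.

The forecaster announces $Q$ without seeing the ticket, and whichever ticket was drawn, her opinion about the state is $P$. A nonrandom rule is the case of one ticket. The function $L$ is affine in its first argument, and
$$|L(P,Q)-L(P',Q)|\le \tfrac M2\|P-P'\|,\qquad |V(P)-V(P')|\le \tfrac M2\|P-P'\|.\tag{2.2}$$

A *limit lottery* on a directed set is a finitely additive probability $\alpha$, defined on all subsets, that gives probability one to every tail $\{a:a\ge a_0\}$. Any ultrafilter containing the tails provides one. For bounded $g$,
$$\liminf g\le\int g\,d\alpha\le\limsup g.\tag{2.3}$$
As in [3], "draw $a$ by $\alpha$ and then $b$ by $\beta$" denotes the probability with expectation $\int\!\big[\int g(a,b)\,d\beta(b)\big]d\alpha(a)$.

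**2.2. Brier score with decoys.** First we give every member of $\Delta$ a density. Let $K$ be the Stone space of $\mathcal B$, and identify events with clopen subsets of $K$. Members of $\Delta$ then correspond, affinely and isometrically, to Radon probabilities on $K$. For each finite Radon measure $\nu$, the $\mathcal B$-simple functions are dense in $L^2(\nu)$.

By Zorn's lemma, fix a maximal family $\{\lambda_i:i\in I\}$ of pairwise singular Radon probabilities on $K$. Let $m$ be the measure on $X=I\times K$ that equals $\lambda_i$ on the $i$th copy of $K$. For $P\in\Delta$, let $p_i\lambda_i$ be the part of $P$ that is absolutely continuous with respect to $\lambda_i$. Regard $p=(p_i)$ as a function on $X$. We write $p,q,r$ for the functions obtained in this way from $P,Q,R$. The next lemma is a standard form of Kakutani's representation [11].

**Lemma 2.1.** *For all $P,Q\in\Delta$, we have $P=\sum_i p_i\lambda_i$, with countably many nonzero terms, and $\|P-Q\|=\int|p-q|\,dm$.*

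*Proof.* The measures $p_i\lambda_i$ are pairwise singular and each is at most $P$, so every finite sum of them is at most $P$. Hence only countably many are nonzero, and $P-\sum_i p_i\lambda_i$ is a nonnegative Radon measure. It is singular to every $\lambda_i$, so it vanishes by maximality. The formula for the norm follows from pairwise singularity. □

Now take a finite partition $\pi$ and weights $w_C\ge0$, $C\in\pi$. With the convention $0/0=0$, put
$$\rho_C=\frac{Q(C)}{Q(C)+w_C},\qquad s(Q)=\sum_{C\in\pi}(1-\rho_C)^2\,\mathbf 1_C+\sum_{C\in\pi}w_C\,\rho_C^2.\tag{2.4}$$

To interpret (2.4), imagine that the true state is mixed with decoys, of which an expected number $w_C$ lie in cell $C$. According to $Q$, true states make up the fraction $\rho_C$ of the expected number of items in $C$. The loss is the Brier score of these fractions, summed over all items and averaged over the decoys. This device comes from noise-contrastive estimation [8, 9].

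**Lemma 2.2.** *The rule (2.4) is proper and takes values in $[0,5/4]$, whatever the partition and the weights.*

*Proof.* We have $\mathbf E_Ps(Q)=\sum_C[P(C)(1-\rho_C)^2+w_C\rho_C^2]$. Each term is minimized at $\rho_C=P(C)/(P(C)+w_C)$. Also $w_C\rho_C^2=Q(C)\rho_C(1-\rho_C)\le Q(C)/4$. □

Since the bound does not depend on the total weight of the decoys, we can let that weight grow without rescaling the loss.

Define the partition lottery $\mathbf S^*$ as follows. Draw a finite set $J\subseteq I$ by a limit lottery for inclusion. Then draw a finite partition $\pi$ by a limit lottery for refinement. On ticket $(J,\pi)$, use (2.4) with $w_C=\lambda_J(C)$, where $\lambda_J=\sum_{i\in J}\lambda_i$.

**Theorem 2.1.** *On every algebra $\mathcal B$, the partition lottery $\mathbf S^*$ has losses in $[0,5/4]$ and is strictly proper. For all $P,Q\in\Delta$,*
$$L(P,Q)=\int\frac{p+q^2}{(1+q)^2}\,dm,\qquad V(P)=\int\frac{p}{1+p}\,dm,\qquad D(P,Q)=\int\frac{(p-q)^2}{(1+p)(1+q)^2}\,dm.\tag{2.5}$$

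*Proof.* Fix $P$, $Q$ and $J$. Put $\nu=Q+\lambda_J$ and $\rho=dQ/d\nu$. For $i\in J$, the measures $Q-q_i\lambda_i$ and $\nu-(1+q_i)\lambda_i$ are singular to $\lambda_i$. Therefore
$$\rho=\frac{q_i}{1+q_i}\qquad\lambda_i\text{-almost everywhere}.\tag{2.6}$$

The function $\rho_\pi=\sum_C\rho_C\mathbf 1_C$ is the orthogonal projection of $\rho$, in $L^2(\nu)$, onto the functions constant on the cells of $\pi$. These subspaces increase under refinement and have dense union. So $\rho_\pi\to\rho$ in $L^2(\nu)$. All these functions take values in $[0,1]$, so the convergence also holds in $L^2(\mu)$ for every finite measure $\mu\ll\nu$.

Let $P_J=\sum_{i\in J}p_i\lambda_i$ and $\epsilon_J=1-P_J(K)$. The expected loss on ticket $(J,\pi)$ is
$$\int(1-\rho_\pi)^2\,dP_J+\int\rho_\pi^2\,d\lambda_J+\int(1-\rho_\pi)^2\,d(P-P_J).$$
The last term lies in $[0,\epsilon_J]$. Both $P_J$ and $\lambda_J$ are absolutely continuous with respect to $\nu$. So by (2.6), as $\pi$ is refined, the sum of the first two terms converges to
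$$L_J=\sum_{i\in J}\int\frac{p_i+q_i^2}{(1+q_i)^2}\,d\lambda_i.$$
By (2.3), the integral of the expected loss over $\pi$ lies in $[L_J,L_J+\epsilon_J]$.

As $J$ increases, $\epsilon_J\to0$ by Lemma 2.1. Also $L_J$ increases to the first integral in (2.5), which is finite because its integrand is at most $p+q/4$. A second use of (2.3) gives the formula for $L$. Setting $Q=P$ gives $V$, and the formula for $D$ follows from
$$(p+q^2)(1+p)-p(1+q)^2=(p-q)^2.$$
Finally, $D(P,Q)=0$ forces $p=q$ almost everywhere, and so $P=Q$. □

*Remark.* Strictly convex functions on spaces $L^1(m)$ are classical in renorming theory [1]. Theorem 2.1 realizes one, namely $-V$, through bounded proper rules on finite partitions. Its proof also gives a statement without lotteries. For any finite list of probabilities, some single ticket has all its pairwise regrets as close as desired to (2.5). So the penalty for a given misreport need not shrink as the list grows.

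**Example 2.1** (Example 1.1, continued)**.** The 0–1 valued probabilities are the point masses on $K$, so we may choose $\{\lambda_i\}$ to contain them all. Then (2.5) gives $D(P,Q)=\frac12+\frac14=\frac34$ for any two distinct ones. This is the cost of reporting an agglutinated unit mass as a point mass. It is also the cost when the two agree on all intervals and differ on an infinite union of intervals.

The rule also forces nearly optimal forecasts to be nearly correct, uniformly over events.

**Lemma 2.3.** *Under $\mathbf S^*$, for each $R\in\Delta$ and $\epsilon>0$ there is $c<\infty$ such that, for all $P\in\Delta$,*
$$\|P-R\|\le\epsilon+c\sqrt{\min\{D(P,R),D(R,P)\}}.$$

*Proof.* Choose $N\ge1$ so that the set $E=\{1/N\le r\le N\}$ satisfies $\int_{X\setminus E}r\,dm\le\epsilon/2$. Note that $m(E)\le N$. On $E\cap\{p<r\}$, the denominators in (2.5) for both $D(P,R)$ and $D(R,P)$ are at most $(1+N)^3$. Let $d$ be the smaller of the two regrets. By Cauchy–Schwarz,
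$$\|P-R\|=2\int(r-p)^+dm\le\epsilon+2\int_E(r-p)^+dm\le\epsilon+2\sqrt{N(1+N)^3d}.\qquad\square$$

**2.3. The order of integration.** A forecaster who reverses the order in (2.1) faces the nonrandom loss $\bar s(Q)(\omega)=\int s_t(Q)(\omega)\,d\sigma(t)$. On the power set of an infinite set, Theorem 4.1 shows that $\bar s$ cannot be strictly proper. So strictness in both orders is impossible there. For $\mathbf S^*$, the loss $\bar s$ need not even be proper (Example 3.1). This second defect can be removed.

**Proposition 2.1.** *If every singleton belongs to $\mathcal B$, there is a strictly proper partition lottery for which $\bar s$ is a proper scoring rule.*

*Proof.* See the appendix. □

## 3. Eliciting a set of finitely additive probabilities

Let $\mathcal P\subseteq\Delta$ be nonempty. We impose no convexity, closure or domination condition on it. As in [16], what a decision rule elicits is its set of admissible forecasts. The options are the forecasts $Q\in\Delta$.

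**Definition 3.1.** A forecast $Q$ is

- *E-admissible* if it minimizes $L(P,\cdot)$ for some $P\in\mathcal P$;
- *M-admissible*, or maximal, if no $R\in\Delta$ has $L(P,R)<L(P,Q)$ for all $P\in\mathcal P$;
- *Γ-Maximin* if it minimizes $W(Q)=\sup_{P\in\mathcal P}L(P,Q)$.

Write $\overline{\mathcal H}(\mathcal P)$ for the total variation closure of the convex hull of $\mathcal P$.

**Theorem 3.1.** *Under $\mathbf S^*$, on any algebra and for any nonempty $\mathcal P\subseteq\Delta$:*

*(i) The set of E-admissible forecasts is $\mathcal P$.*

*(ii) The set of M-admissible forecasts is $\overline{\mathcal H}(\mathcal P)$. For each $Q$ outside this set there is $R$ inside it with $\inf_{P\in\mathcal P}[L(P,Q)-L(P,R)]>0$.*

*(iii) The infimum of $W$ equals the supremum of $V$ over $\overline{\mathcal H}(\mathcal P)$. A forecast is Γ-Maximin if and only if it belongs to $\overline{\mathcal H}(\mathcal P)$ and maximizes $V$ there. There is at most one such forecast, and there is one if $\mathcal P$ is finite.*

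The usual arguments for (ii) and (iii) project onto a convex set [14] or maximize an entropy [7]. Here the extrema need not be attained. We replace them by the following case of Ekeland's principle [5]. If $F$ is continuous and bounded below on a complete metric space, and $\epsilon>0$, then some point $R$ satisfies $F(R')\ge F(R)-\epsilon\,\mathrm{dist}(R',R)$ for all $R'$. To use it we need a derivative.

**Lemma 3.1.** *Let $R_u=(1-u)R+uP$. Under $\mathbf S^*$, as $u\downarrow0$,*
$$V(R_u)=V(R)+u\,[L(P,R)-V(R)]+o(u).$$

*Proof.* Since $V(R_u)=L(R_u,R)-D(R_u,R)$ and $L(\cdot,R)$ is affine, it suffices to show that
$$\frac{D(R_u,R)}{u}=\int\frac{u(p-r)^2}{(1+r_u)(1+r)^2}\,dm\longrightarrow0.$$
The integrand tends to $0$ pointwise. It is at most $|p-r|$, because $u|p-r|=|r_u-r|\le(1+r_u)(1+r)$. Dominated convergence applies. □

*Proof of Theorem 3.1.* Write $\mathcal C=\overline{\mathcal H}(\mathcal P)$, which is a complete metric space. Part (i) follows from strict propriety.

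(ii) Let $Q\in\mathcal C$, and suppose $L(P,R)<L(P,Q)$ for all $P\in\mathcal P$. By affinity and (2.2), the weak inequality holds for all $P\in\mathcal C$. Taking $P=Q$ gives $R=Q$, a contradiction. So $Q$ is M-admissible.

Now let $Q\notin\mathcal C$. By Lemma 2.3, $d=\inf_{P\in\mathcal C}D(P,Q)>0$. Apply Ekeland's principle to $F=D(\cdot,Q)$ on $\mathcal C$ with $\epsilon=d/4$, obtaining $R$. For $P\in\mathcal C$ we have $\|R_u-R\|\le2u$, so Lemma 3.1 gives
$$-2\epsilon u\le F(R_u)-F(R)=u\,[L(P,Q)-L(P,R)-D(R,Q)]+o(u).$$
Hence $L(P,Q)-L(P,R)\ge D(R,Q)-2\epsilon\ge d/2$ for every $P\in\mathcal C$.

(iii) Let $v=\sup_{\mathcal C}V$. For every $Q$ we have $W(Q)=\sup_{P\in\mathcal C}L(P,Q)\ge v$. Given $\epsilon>0$, apply Ekeland's principle to $-V$ on $\mathcal C$. By Lemma 3.1, the resulting $R$ satisfies $L(P,R)\le V(R)+2\epsilon$ for all $P\in\mathcal C$. Thus $\inf W=v$. If $R$ maximizes $V$ on $\mathcal C$, the same calculation holds with $\epsilon=0$, so $R$ is Γ-Maximin.

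Conversely, fix $P_n\in\mathcal C$ with $V(P_n)\to v$. If $W(Q)=v$, then $D(P_n,Q)\le v-V(P_n)\to0$. By Lemma 2.3, $P_n\to Q$ in total variation. So $Q$ is unique, belongs to $\mathcal C$, and has $V(Q)=v$. If $\mathcal P$ is finite, then $\mathcal C$ is compact and $V$ attains its maximum. □

*Remark.* The first paragraph of the proof of (ii) applies to every strictly proper lottery rule. So none of them has a smaller set of M-admissible forecasts than $\mathbf S^*$.

**Example 3.1** (The closure depends on the rule)**.** Let $\mathcal P$ be the set of point masses on the Borel sets of $[0,1]$. Under a bounded, nonrandom proper rule for countably additive distributions, such as the rule in [16], every distribution $Q$ is M-admissible. A rival with a smaller loss in every state would have a smaller $Q$-expected loss.

Under $\mathbf S^*$, exactly the discrete distributions are M-admissible. By (ii), any other forecast is uniformly dominated, state by state, once the ticket is averaged out. So the sharper conclusion relies on the order of integration in (2.1).

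Conditional probabilities, raised as a question in [16], can be treated when the conditioning event is not null.

**Corollary 3.1.** *Suppose $P(B)>0$ for every $P\in\mathcal P$, and multiply each loss of $\mathbf S^*$ by $\mathbf 1_B$. Then the E-admissible forecasts form the set $\mathcal P_B=\{P(\cdot\mid B):P\in\mathcal P\}$, and the M-admissible forecasts form $\overline{\mathcal H}(\mathcal P_B)$.*

*Proof.* The expected loss is $P(B)\,L(P(\cdot\mid B),Q)$. A positive factor that depends only on $P$ affects neither kind of admissibility. □

## 4. Eliciting with simpler lotteries

The lottery in $\mathbf S^*$ is only required to be finitely additive, and the size of its partitions is unrestricted. We examine each feature in turn.

**4.1. Countably additive lotteries.** In this subsection we assume that $\sigma$ is countably additive on a σ-algebra $\Sigma$ of sets of tickets. Measurability refers to $\Sigma$.

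**Theorem 4.1.** *Suppose $\mathcal B$ contains events $B_x$, $0<x<1$, with $B_x\subsetneq B_y$ whenever $x<y$. Then no countably additive lottery rule for which each function $t\mapsto\mathbf E_Ps_t(P)$ is measurable is strictly proper.*

The algebra generated by the intervals of the line contains such a chain. So does every infinite σ-algebra: index disjoint nonempty events by the rationals in $(0,1)$, and let $B_x$ be the union of those with index below $x$.

For a single ticket, Theorem 4.1 is essentially Talagrand's obstruction to renorming the continuous functions on the split interval [20]. That case already shows that, on the algebra of intervals, adding the scores from the two rounds in [16] does not give a strictly proper rule. The general case does not reduce to it, because Fubini's theorem can fail when $P$ is merely finitely additive. We use the following substitute.

**Lemma 4.1.** *For a countably additive lottery rule with the measurability assumed in Theorem 4.1, and any sequence $(P_n)$ in $\Delta$, there is $P$ in the eventwise closed convex hull of every tail of $(P_n)$ with $V(P)\ge\limsup_n V(P_n)$.*

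*Proof.* The function $v_t(P)=\mathbf E_Ps_t(P)=\inf_Q\mathbf E_Ps_t(Q)$ is concave and eventwise upper semicontinuous. Put $f_n(t)=v_t(P_n)$. Pass to a subsequence along which $V(P_n)$ tends to its upper limit and $f_n$ converges weakly in $L^2(\sigma)$, say to $f$.

By Mazur's theorem and a further passage to a subsequence, there are convex combinations $g_n$ of $\{f_j:j\ge n\}$ that converge to $f$ almost everywhere. Let $R_n$ be the same combinations of the $P_j$, and let $P$ be an eventwise cluster point of $(R_n)$. For almost every $t$,
$$v_t(P)\ge\liminf_n v_t(R_n)\ge\lim_n g_n(t)=f(t).$$
Integrating gives the result. □

*Proof of Theorem 4.1.* Suppose the rule is strictly proper. Then $V$ is strictly concave. In particular, if $R$ is the midpoint of $P\ne Q$, then
$$V(R)=\tfrac12L(P,R)+\tfrac12L(Q,R)>\tfrac12V(P)+\tfrac12V(Q).$$

For $0<x<1$ and $0\le a\le1$, let $\Delta(x,a)$ be the set of $P$ with
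$$P(B_y)=0\ \text{ for }y<x,\qquad P(B_x)=a,\qquad P(B_y)=1\ \text{ for }y>x.$$
This set is convex and eventwise compact. It is nonempty, since any finitely many of its constraints are met by a mixture of two point masses. By Lemma 4.1, $V$ attains a maximum $v(x,a)$ on it. Write $g(x)=v(x,\frac12)$. Averaging maximizers for $a=0$ and $a=1$ gives
$$g(x)>\tfrac12v(x,0)+\tfrac12v(x,1).$$

Let $y_n$ increase strictly to $x$, and let $P_n$ maximize $V$ on $\Delta(y_n,\frac12)$. The probability supplied by Lemma 4.1 belongs to $\Delta(x,1)$. Hence $v(x,1)\ge\limsup_{y\uparrow x}g(y)$. In the same way, $v(x,0)\ge\limsup_{y\downarrow x}g(y)$. So at every $x$, the value $g(x)$ strictly exceeds at least one of these two upper limits.

For a real function this can happen at only countably many points. If $g(x)>\limsup_{y\uparrow x}g(y)$, choose rationals $b<x$ and $c$ such that $g(y)<c<g(x)$ for all $y\in(b,x)$. No two points $x$ can share the pair $(b,c)$. The other side is symmetric. Since $(0,1)$ is uncountable, we have a contradiction. □

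For partition lotteries there is an exact answer. List the cells of ticket $t$ as $C_{t,1},C_{t,2},\dots$, padding the list with empty sets.

**Theorem 4.2.** *There is a strictly proper, countably additive partition lottery for which all the functions $t\mapsto P(C_{t,j})$ are measurable if and only if $\mathcal B$ is countable.*

*Proof.* If $\mathcal B$ is countable, use Brier score for its $n$th event with probability $2^{-n}$, as in [16, Lemma 3.1].

For the converse we use an argument of A. Ionescu Tulcea [10]. Give $T\times\mathbb N$ the product of $\sigma$ with the weights $2^{-j}$. Define an affine map $\Phi:\Delta\to L^2(T\times\mathbb N)$ by $\Phi(P)(t,j)=P(C_{t,j})$. If $\Phi(P)=\Phi(Q)$, then $s_t(P)=s_t(Q)$ for almost every $t$, and so $P=Q$. Thus $\Phi$ is injective.

Let $\mathcal K\subseteq\Delta$ be convex and eventwise compact. Suppose $P_n\in\mathcal K$ and $\Phi(P_n)\to f$ in norm. A subsequence converges almost everywhere, and any eventwise cluster point $P$ of that subsequence has $\Phi(P)=f$. So $\Phi(\mathcal K)$ is closed, bounded and convex, hence weakly compact.

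Apply this to the sets $\{P:P(A)\ge a\}$ and $\{P:P(A)\le a\}$. It follows that $\Phi^{-1}$ is continuous from the weak topology on $\Phi(\Delta)$ to the eventwise topology.

Every sequence in $\Phi(\Delta)$ has a weakly convergent subsequence $\Phi(P_n)\to\Phi(P)$. Then $P_n\to P$ eventwise, and dominated convergence gives $\Phi(P_n)\to\Phi(P)$ in norm. So $\Phi(\Delta)$ is a compact metric space, and its space of continuous functions is separable. The functions $f\mapsto\Phi^{-1}(f)(A)$, $A\in\mathcal B$, are continuous and lie at uniform distance $1$ from one another. Therefore $\mathcal B$ is countable. □

**4.2. Scoring boundedly many events at a time.** Call $P\in\Delta$ *separable* if $\mathcal B$ has a countable dense subset for the pseudometric $P(A\triangle B)$. Equivalently, $L^2(P)$ on $K$ is separable, that is, $P$ has countable Maharam type.

**Theorem 4.3.** *For any algebra $\mathcal B$, the following are equivalent.*

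*(a) There is a strictly proper lottery rule in which each ticket carries the Brier score for one event.*

*(b) For some $k$, there is a strictly proper partition lottery whose partitions have at most $k$ cells.*

*(c) Every $P\in\Delta$ is separable.*

*Proof.* Clearly (a) implies (b).

(b) implies (c). Suppose $Q\in\Delta$ is not separable, and let $\pi_t$ be the partition on ticket $t$. Define a seminorm on $L^2(Q)$ by
$$N(h)^2=\int\sum_{C\in\pi_t}\langle h,\mathbf 1_C\rangle^2\,d\sigma(t).$$
By Cauchy–Schwarz, $N(h)\le\|h\|_2$. Let $(e_a)$ be an orthonormal basis of $L^2(Q)$. For each finite set $F$ of indices, Bessel's inequality gives
$$\sum_{a\in F}N(e_a)^2\le\int\sum_{C\in\pi_t}Q(C)\,d\sigma(t)=1.$$
So $N(e_a)=0$ with countably many exceptions.

Let $\mathcal G$ be the σ-algebra on $K$ generated by Borel versions of the exceptional basis vectors. The $\mathcal G$-measurable functions form a separable closed subspace of $L^2(Q)$. So for some event $A$, the function $h=\mathbf 1_A-\mathbf E_Q[\mathbf 1_A\mid\mathcal G]$ is nonzero. It lies in the closed span of the nonexceptional basis vectors, and hence $N(h)=0$.

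Since $|h|\le1$ and $\int h\,dQ=0$, the measure $P=(1+h)Q$ belongs to $\Delta$, and $P\ne Q$. By propriety at $Q$,
$$\mathbf E_P[s_t(Q)-s_t(P)]\le(\mathbf E_P-\mathbf E_Q)[s_t(Q)-s_t(P)]\le M\sum_{C\in\pi_t}|\langle h,\mathbf 1_C\rangle|.$$
Integrating and using Cauchy–Schwarz gives $D(P,Q)\le M\sqrt k\,N(h)=0$. So the rule is not strictly proper.

(c) implies (a). For each $i\in I$, choose events $A_{i,1},A_{i,2},\dots$ that are dense for $\lambda_i$. For each finite $J\subseteq I$ and integer $\ell\ge1$, choose pairwise disjoint events $G_i=G_i(J,\ell)$, $i\in J$, with $\lambda_i(G_i)\ge1-1/\ell$. These exist because pairwise singular Radon probabilities are nearly carried by disjoint compact sets, which have disjoint clopen neighborhoods.

Draw $n$ with probability $2^{-n}$. Then draw $(J,\ell)$ by a limit lottery for the product order. Then draw $Z$ uniformly from the subsets of $J$. Use Brier score for the event
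$$B=\bigcup_{i\in Z}(G_i\cap A_{i,n}).$$

Let $P\ne Q$. Put $\mu=P-Q=\sum_i\mu_i$, where $\mu_i=(p_i-q_i)\lambda_i$. The regret on this ticket is $\mu(B)^2$. Choose $j$ with $\mu_j\ne0$. By density and absolute continuity, there is $n$ with $c=\mu_j(A_{j,n})\ne0$. Fix this $n$.

Given $(J,\ell)$ with $j\in J$, the mean of $\mu(B)^2$ over $Z$ is at least the variance of $\mu(B)$, which is
$$\tfrac14\sum_{i\in J}\mu(G_i\cap A_{i,n})^2\ge\tfrac14\,\mu(G_j\cap A_{j,n})^2.$$
Moreover,
$$|\mu(G_j\cap A_{j,n})-c|\le|\mu_j|(K\setminus G_j)+\sum_{i\ne j}|\mu_i|(G_j).$$
As $(J,\ell)$ increases, $\lambda_j(K\setminus G_j)\to0$, and $\lambda_i(G_j)\to0$ for each $i\ne j$. Since $\mu_i\ll\lambda_i$ and $\sum_i\|\mu_i\|\le2$, the right side tends to $0$. By (2.3), $D(P,Q)\ge2^{-n}c^2/4>0$. □

*Remark.* For Brier score on partitions of any size, the regret of the pair $P,Q$ constructed in the proof that (b) implies (c) is $N(h)^2=0$. So when (c) fails, no lottery over the rules of Example 1.2 is strictly proper. Nor is any lottery over countable convex combinations of proper event scores with values in $[0,M]$, since one can go on to draw a single summand.

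**Corollary 4.1.** *(i) Condition (a) holds for every algebra of semialgebraic subsets of $\mathbb R^d$, including those generated by orthants or by half-spaces.*

*(ii) Condition (b) fails if $\mathcal B$ contains the union of every subfamily of some infinite sequence of disjoint nonempty events. In particular, it fails for every infinite σ-algebra.*

*Proof.* (i) Extend $P$ to all semialgebraic sets. For each $k$, the sets $\{f>0\}$ with $f$ a polynomial of degree at most $k$ form a Vapnik–Chervonenkis class. For such a class and each $\epsilon>0$, there is a bound, uniform over countably additive probabilities, on the size of an $\epsilon$-separated subfamily [4]. The bound applies to $P$, which agrees with a finitely supported probability on each finite subalgebra. So each of these countably many classes is separable for $P$. The same is then true of the algebra they generate and of its subalgebras.

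(ii) The power set of $\mathbb N$ contains an uncountable family of logically independent sets, so $\mathcal B$ does too. Make these events stochastically independent, each with probability $\frac12$, and extend to some $P\in\Delta$. Any two of them are at distance $\frac12$, so $P$ is not separable. □

Corollary 4.1 separates the two obstacles in [16]. Agglutinated masses can be elicited by event scores, once the weights on events may be finitely additive. A probability on an algebra containing all countable unions of intervals cannot be elicited in that way.

*Remark.* Whether uncountable independent families are the only obstruction to (a) is undecidable in ZFC. Under Martin's axiom and the negation of the continuum hypothesis, a compact space with a nonseparable Radon probability maps continuously onto $[0,1]^{\omega_1}$ [6]. For a Stone space this gives such a family. Under the continuum hypothesis, Kunen's compact L-space [13] carries a nonseparable probability and has no such family.

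## 5. Summary, and some open questions

With a finitely additive lottery, and expectations taken first over states, one bounded decision problem elicits every finitely additive probability on any algebra. The same problem identifies any nonempty set of probabilities through E-admissibility, and its convex hull closed in total variation through Maximality. For partition lotteries, the classification is as follows.

| Lottery | A strictly proper rule exists |
|---|---|
| Countably additive, with measurable cell probabilities | exactly when the algebra is countable |
| Finitely additive, partitions of bounded size | exactly when every probability on the algebra is separable |
| Finitely additive, finite partitions of any size | on every algebra |

Two questions remain. First, Corollary 3.1 says nothing about conditioning on null events, because a bounded loss that is called off outside a null event has expectation zero. Which preferences, stronger than comparison of real expectations, would let a lottery elicit a set of full conditional probabilities?

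Second, Theorem 4.1 assumes that the rule on every ticket is proper. Can a countably additive lottery over improper rules be strictly proper on an infinite σ-algebra?

## A. Proof of Proposition 2.1

Let $s_t$, $\sigma$ and $D$ refer to $\mathbf S^*$. For a finite set $F\subseteq\Omega$, put $Q_F=Q(\cdot\mid F^c)$ if $Q(F^c)>0$. Otherwise let $Q_F$ be a fixed member of $\Delta$. Draw $F$ by a limit lottery $\gamma$ for inclusion, and then draw $t$ by $\sigma$. Use the loss
$$s_{F,t}(Q)=\sum_{x\in F}\big(\mathbf 1_{\{x\}}-Q\{x\}\big)^2+\mathbf 1_{F^c}\,s_t(Q_F).$$
This is a partition rule with values in $[0,9/4]$. It is proper, because the second term has expectation $P(F^c)\,\mathbf E_{P_F}s_t(Q_F)$.

Each fixed state $\omega$ belongs to $F$ with probability one. Hence
$$\bar s(Q)(\omega)=1-2Q\{\omega\}+\sum_xQ\{x\}^2.$$
This is a gamble, and $\bar s$ has regret $\sum_x(P\{x\}-Q\{x\})^2$. So $\bar s$ is proper.

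The regret of the lottery rule, in the order (2.1), is
$$\sum_x(P\{x\}-Q\{x\})^2+\int P(F^c)\,D(P_F,Q_F)\,d\gamma(F).$$
Suppose $P\ne Q$ and the first term vanishes. Then
$$P=\sum_xP\{x\}\delta_x+aP^*,\qquad Q=\sum_xP\{x\}\delta_x+aQ^*,$$
where $a>0$ and $P^*\ne Q^*$ are probabilities that vanish on finite sets. As $F$ increases, $P(F^c)\to a$, while $P_F\to P^*$ and $Q_F\to Q^*$ in total variation. By (2.2),
$$D(P_F,Q_F)\ge D(P^*,Q_F)-\tfrac54\|P_F-P^*\|.$$
Lemma 2.3, applied at $R=P^*$, shows that the right side has a positive lower limit. By (2.3), the regret is positive. □

## References

[1] Mahlon M. Day. "Strict convexity and smoothness of normed spaces". In: *Transactions of the American Mathematical Society* 78 (1955), pp. 516–528.

[2] Bruno de Finetti. *Theory of Probability*. Vol. 1. New York: Wiley, 1974.

[3] Lester E. Dubins and Leonard J. Savage. *How to Gamble If You Must*. New York: McGraw-Hill, 1965.

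[4] Richard M. Dudley. "Central limit theorems for empirical measures". In: *Annals of Probability* 6 (1978), pp. 899–929.

[5] Ivar Ekeland. "On the variational principle". In: *Journal of Mathematical Analysis and Applications* 47 (1974), pp. 324–353.

[6] David H. Fremlin. "On compact spaces carrying Radon measures of uncountable Maharam type". In: *Fundamenta Mathematicae* 154 (1997), pp. 295–304.

[7] Peter D. Grünwald and A. Philip Dawid. "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory". In: *Annals of Statistics* 32 (2004), pp. 1367–1433.

[8] Michael Gutmann and Jun-ichiro Hirayama. "Bregman divergence as general framework to estimate unnormalized statistical models". In: *UAI*. 2011.

[9] Michael Gutmann and Aapo Hyvärinen. "Noise-contrastive estimation: a new estimation principle for unnormalized statistical models". In: *AISTATS*. 2010.

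[10] Alexandra Ionescu Tulcea. "On pointwise convergence, compactness and equicontinuity II". In: *Advances in Mathematics* 12 (1974), pp. 171–177.

[11] Shizuo Kakutani. "Concrete representation of abstract (L)-spaces and the mean ergodic theorem". In: *Annals of Mathematics* 42 (1941), pp. 523–537.

[12] Mikayla Kelley. "On accuracy and coherence with infinite opinion sets". In: *Philosophy of Science* 90 (2023). arXiv:2007.14490.

[13] Kenneth Kunen. "A compact L-space under CH". In: *Topology and its Applications* 12 (1981), pp. 283–287.

[14] Joel Predd, Robert Seiringer, Elliott H. Lieb, Daniel Osherson, H. Vincent Poor, and Sanjeev Kulkarni. "Probabilistic coherence and proper scoring rules". In: *IEEE Transactions on Information Theory* 55 (2009), pp. 4786–4792.

[15] Alexander R. Pruss. "Accuracy, probabilism and Bayesian update in infinite domains". In: *Synthese* 200 (2022). PhilSci Archive 21251.

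[16] Mark J. Schervish, Teddy Seidenfeld, Ruobin Gong, Joseph B. Kadane, and Rafael B. Stern. "Elicitation for sets of probabilities and distributions". In: *ISIPTA*. 2025.

[17] Mark J. Schervish, Teddy Seidenfeld, and Joseph B. Kadane. "Dominating countably many forecasts". In: *Annals of Statistics* 42 (2014), pp. 728–756.

[18] Mark J. Schervish, Teddy Seidenfeld, Rafael B. Stern, and Joseph B. Kadane. "What finite-additivity can add to decision theory". In: *Statistical Methods & Applications* 29 (2020), pp. 237–263.

[19] Anurag Singh, Siu Lun Chau, and Krikamol Muandet. "Truthful elicitation of imprecise forecasts". 2025. arXiv:2503.16395.

[20] Michel Talagrand. "Renormages de quelques C(K)". In: *Israel Journal of Mathematics* 54 (1986), pp. 327–334.
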